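# A short proof of asymptotic normality in extremal regression with dependent heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Stupfler and Usseglio-Carleve showed by a blocking argument that kernel estimators of intermediate conditional quantiles and expectiles are asymptotically normal for stationary heavy-tailed data, under mixing, smoothness and anti-clustering conditions. We give a short proof of both theorems that uses no blocks. Each estimator is read off the sign of one sum, whose limit follows from a telescoping identity for characteristic functions. The proof covers the α-, ρ- and ψ-mixing versions and both bias regimes, under assumptions implied by the original ones. It also corrects a factor in the smoothing bias constant printed in the working-paper version of these theorems.

*MSC 2010 subject classifications:* Primary 62G32; secondary 60F05, 62G08, 62G20.

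*Keywords and phrases:* Conditional quantiles, conditional expectiles, heavy tails, Lindeberg method, mixing.

## 1. Introduction

**1.1. Motivation.** High conditional quantiles and expectiles [12] describe how the right tail of a response $Y$ depends on a covariate $\boldsymbol X\in\mathbb R^p$. They are usually estimated at an intermediate level by kernel smoothing and then extrapolated, so inference rests on the limit law of the intermediate estimator. For independent heavy-tailed data, this law was found in [5] for quantiles and in [8] for expectiles. Daouia, Stupfler and Usseglio-Carleve [6, Theorems 2.1 and 3.1] extended it to mixing data. Their results on tail index estimation and their confidence intervals build on these two theorems.

As described in the main text of [6], the proofs cut the sample into big and small blocks, and draw on separate results for the kernel estimators of the covariate density and of the regression mean. We know of no other proof. The later work [2] obtains a functional limit theorem for a scalar covariate under the stronger β-mixing assumption, again by blocking.

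Blocks can often be avoided in classical kernel estimation by Lindeberg's method for dependent sequences, see [14], [4] and [11]. The closest precedent for our argument is [1, Lemma 3], which bounds the effect of dependence by a sum of covariances between complex exponentials and is applied there to density estimation.

**1.2. Contribution and outline of the paper.** We prove Theorems 2.1 and 3.1 of [6], with all their variants, from three elementary lemmas. The only results we cite in the proofs are textbook facts on regular variation and mixing coefficients. There are three simplifications.

First, the event that an estimator lies below a threshold is the event that a single sum is nonpositive. We never divide by the density estimator, so we need no limit theorem for that estimator or for the Nadaraya–Watson estimator.

Second, we compare the characteristic function of this sum with that of a sum of independent copies by telescoping twice. Only moments of one or two summands appear. There are no small blocks to discard, no moments of big blocks to bound, and no variance of a partial sum to compute. The same identity serves the three mixing assumptions.

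Third, we expand the smoothed survival function once, with an integrable bound. This gives the smoothing bias for quantiles and, by dominated convergence, for expectiles.

The underlying devices are known. Inversion is also the starting point of [6], and its use with a monotone estimating equation goes back at least to [10]. Lemma A.1 adapts the method of [1], [4] and [14], and its bound by pairwise terms is in the spirit of [13]. Treating short and long lags separately is standard in kernel estimation [15]. Our contribution is to show that these devices suffice under the hypotheses of [6], several of which turn out to be unnecessary.

Our conclusions differ from the printed ones in one respect. In the August 2023 working-paper text of [6], from which we worked, the smoothing bias constant contains a factor $\gamma(\boldsymbol x)$, the conditional tail index. That factor should be $\gamma^3(\boldsymbol x)$.

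Sections 2 and 3 state the quantile and expectile theorems. Section 4 checks the bias constant in an explicit model. Appendix A contains the auxiliary results and then the proofs of the theorems. We write $u_\pm=\max(\pm u,0)$, and $B(\boldsymbol x,r)$ for the open Euclidean ball.

## 2. Nonparametric extremal quantile regression

**2.1. Framework.** Suppose $\boldsymbol X$ has a density $g$, and fix $\boldsymbol x\in\mathbb R^p$. Let $\overline F(y|\boldsymbol x')=\mathbb P(Y>y|\boldsymbol X=\boldsymbol x')$. We omit $\boldsymbol x$ from the notation where possible, so that $\overline F(y)=\overline F(y|\boldsymbol x)$ and $q(\tau)=\inf\{y:\overline F(y)\le1-\tau\}$. Given a kernel $K$ and a bandwidth $h_n$, put $K_t=K((\boldsymbol x-\boldsymbol X_t)/h_n)$ and

$$\widehat q_n(\tau)=\inf\Big\{y:\ \sum_{t=1}^nK_t\mathbb 1_{\{Y_t\le y\}}\ge\tau\sum_{t=1}^nK_t\Big\}.$$

Estimators are defined arbitrarily when all the $K_t$ vanish. For a level $\tau_n$, let

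$$\varepsilon_n=1-\tau_n,\qquad v_n=\sqrt{nh_n^p\varepsilon_n},\qquad L_n=\log(1/\varepsilon_n).$$

The following conditions and their names come from [6]. We state the mixing assumptions separately, in the theorems.

**Condition $\mathcal M$.** The sequence $((\boldsymbol X_t,Y_t))_{t\ge1}$ consists of copies of $(\boldsymbol X,Y)$ and is strictly stationary. There are $\gamma>0$, $\varrho\le0$ and a measurable function $A$ of constant sign, tending to $0$ at infinity, such that

$$\lim_{s\to\infty}\frac{\overline F(sw)/\overline F(s)-w^{-1/\gamma}}{A(1/\overline F(s))}=\frac{w^{-1/\gamma}}{\gamma^2}\int_1^wt^{\varrho/\gamma-1}\,dt\quad\text{for all }w>0.\tag{1}$$

As in [6], $|A|$ is regularly varying with index $\varrho$.

**Condition $\mathcal K$.** $K$ is a bounded probability density that vanishes outside the closed unit ball.

**Condition $\mathcal L_g$.** $g(\boldsymbol x)>0$, and $g(\boldsymbol x')=g(\boldsymbol x)+O(\|\boldsymbol x'-\boldsymbol x\|)$ as $\boldsymbol x'\to\boldsymbol x$.

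**Condition $\mathcal B_p$.** As $r\to0$, the probability $\mathbb P(\boldsymbol X_1,\boldsymbol X_{1+j}\in B(\boldsymbol x,r))$ is $o(r^p)$ for each $j\ge1$. For some $t_0$, it is $O(r^{2p})$ uniformly in $j\ge t_0$.

In the next three conditions, the inequality must hold with a fixed $C$, for all large $y,y'$ and all $\boldsymbol x',\boldsymbol x''$ in a fixed neighborhood of $\boldsymbol x$.

**Condition $\mathcal L_\omega$.** $\big|\log[\overline F(y|\boldsymbol x')/\overline F(y)]\big|\le C\|\boldsymbol x'-\boldsymbol x\|\log y$.

**Condition $\mathcal D_\omega$.** There are vectors $\boldsymbol\mu_y$, with a limit $\boldsymbol\mu\in\mathbb R^p$ as $y\to\infty$, such that

$$\big|\log[\overline F(y|\boldsymbol x')/\overline F(y)]-(\boldsymbol x'-\boldsymbol x)^\top\boldsymbol\mu_y\log y\big|\le C\|\boldsymbol x'-\boldsymbol x\|^2\log y.$$

**Condition $\mathcal B_\Omega$.** For all $j\ge1$,

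$$\mathbb P(Y_1>y,Y_{1+j}>y'\,|\,\boldsymbol X_1=\boldsymbol x',\boldsymbol X_{1+j}=\boldsymbol x'')\le C\sqrt{\overline F(y|\boldsymbol x')\overline F(y'|\boldsymbol x'')}.$$

We also name the two bias regimes of [6], and attach an asymptotic mean $\Upsilon$ to each.

**Condition $\mathcal S_1$.** $v_nh_nL_n\to0$. In this case $\Upsilon=0$.

**Condition $\mathcal S_2$.** $K$ is symmetric, $\mathcal D_\omega$ holds, and $v_nh_n^2L_n^2\to\Delta\in[0,\infty)$. In this case

$$\Upsilon=\frac{\gamma^3\Delta}{2}\int_{\mathbb R^p}K(\boldsymbol u)(\boldsymbol u^\top\boldsymbol\mu)^2\,d\boldsymbol u.\tag{2}$$

Finally, let $\mathcal F_a^b=\sigma((\boldsymbol X_t,Y_t),\,a\le t\le b)$. The mixing coefficients are

$$\alpha(j)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad\rho(j)=\sup|\operatorname{Corr}(U,U')|,$$

$$\psi(j)=\sup\Big|\frac{\mathbb P(E\cap E')}{\mathbb P(E)\mathbb P(E')}-1\Big|.$$

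The suprema run over $t\ge1$, over events $E\in\mathcal F_1^t$ and $E'\in\mathcal F_{t+j}^\infty$ of positive probability, and over real $U\in L^2(\mathcal F_1^t)$ and $U'\in L^2(\mathcal F_{t+j}^\infty)$.

**2.2. Intermediate quantile estimation.** Put $\sigma^2=\int K^2/g(\boldsymbol x)$.

**Theorem 2.1.** *Suppose that $\mathcal M$, $\mathcal K$, $\mathcal L_g$, $\mathcal L_\omega$ and one of $\mathcal S_1$, $\mathcal S_2$ hold, with $\tau_n\uparrow1$, $h_n\to0$, $v_n\to\infty$ and $v_nA(1/\varepsilon_n)=O(1)$. Suppose also that one of the following holds:*

- *(α) $\mathcal B_p$ and $\mathcal B_\Omega$ hold, and there are integers $l_n\ge1$ with $l_nh_n^p\to0$ and $n\alpha(l_n)=o(v_n)$;*
- *(ρ) $\mathcal B_p$ and $\mathcal B_\Omega$ hold, and $\sum_{j\ge1}\rho(j)<\infty$;*
- *(ψ) $\sum_{j\ge1}\psi(j)<\infty$.*

*If $1-\tau_{n,j}\sim c_j\varepsilon_n$ with $c_j>0$ for $1\le j\le J$, then*

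$$v_n\left(\frac{\widehat q_n(\tau_{n,j})}{q(\tau_{n,j})}-1\right)_{1\le j\le J}\xrightarrow{d}\mathcal N\big(\Upsilon\mathbf 1_J,\ \sigma^2\gamma^2\boldsymbol M\big),$$

*where $\mathbf 1_J=(1,\dots,1)$ and $M_{jj'}=1/\max(c_j,c_{j'})$.*

The hypotheses of [6, Theorem 2.1] imply these. This is immediate for its ρ- and ψ-mixing parts. Its α-mixing part assumes block lengths $l_n,r_n$ such that

$$l_n=o(r_n),\qquad n\alpha(l_n)=o(r_n),\qquad r_n=o\big(v_n^{\delta/(1+\delta)}\big)\tag{3}$$

for some $\delta>0$, so that $n\alpha(l_n)=o(v_n)$. Moreover $r_nh_n^p\to0$: this is assumed in [6] under $\mathcal S_2$, and it follows from $r_nh_n^p=o(v_nh_n)$ under $\mathcal S_1$. Hence $l_nh_n^p\to0$, and (α) holds.

Three assumptions of [6] are not needed: summability of $j^\eta\alpha(j)$ in case (α), the block conditions in case (ρ), and differentiability of $g$ under $\mathcal S_2$.

## 3. Nonparametric extremal expectile regression

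**3.1. Framework.** Let $s_\tau(u)=\tau u_+-(1-\tau)u_-$. The conditional expectile $e(\tau)$ and its asymmetric least squares estimator $\widehat e_n(\tau)$ are the respective zeros of the continuous, strictly decreasing functions

$$y\mapsto\mathbb E[s_\tau(Y-y)|\boldsymbol X=\boldsymbol x]\qquad\text{and}\qquad y\mapsto\sum_{t=1}^nK_t\,s_\tau(Y_t-y).$$

Write $m(\boldsymbol x')=\mathbb E(Y|\boldsymbol X=\boldsymbol x')$. Each of the following conditions is implied by the condition of the same name in [6].

**Condition $\mathcal L_m$.** $\mathbb E(Y^2|\boldsymbol X=\cdot)$ is bounded near $\boldsymbol x$, and $m(\boldsymbol x')=m(\boldsymbol x)+O(\|\boldsymbol x'-\boldsymbol x\|)$.

**Condition $\mathcal D_m$.** $m(\boldsymbol x')=m(\boldsymbol x)+(\boldsymbol x'-\boldsymbol x)^\top\nabla m(\boldsymbol x)+O(\|\boldsymbol x'-\boldsymbol x\|^2)$.

**Condition $\mathcal H_\delta$.** $\gamma<1/(2+\delta)$, and $\mathbb E(Y_-^{2+\delta}|\boldsymbol X=\cdot)$ is bounded near $\boldsymbol x$.

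**Condition $\mathcal B_m$.** $\mathbb E(Y_1^2+Y_{1+j}^2|\boldsymbol X_1=\cdot,\boldsymbol X_{1+j}=\cdot)$ is bounded on a fixed neighborhood of $(\boldsymbol x,\boldsymbol x)$, uniformly in $j\ge1$.

**3.2. Intermediate expectile estimation.**

**Theorem 3.1.** *Suppose that the assumptions of Theorem 2.1 hold, together with $\gamma<1/2$ and $\mathcal L_m$. Under $\mathcal S_2$, suppose also that $\mathcal D_m$ holds. In case (α), suppose also that $\mathcal B_m$ and $\mathcal H_\delta$ hold and that $n\alpha(l_n)=o(v_n^{\delta/(1+\delta)})$, for some $\delta>0$.*

*If $1-\beta_n\sim\kappa\varepsilon_n$ with $\kappa>0$, then*

$$v_n\left(\frac{\widehat e_n(\tau_n)}{e(\tau_n)}-1,\ \frac{\widehat q_n(\beta_n)}{q(\beta_n)}-1\right)\xrightarrow{d}\mathcal N\big(\Upsilon\mathbf 1_2,\ \sigma^2\gamma^2\boldsymbol\Sigma\big),$$

*where, with $c_0=1/\gamma-1$,*

$$\Sigma_{11}=\frac{2\gamma}{1-2\gamma},\qquad\Sigma_{22}=\frac1\kappa,\qquad\Sigma_{12}=\begin{cases}1/\kappa&\text{if }\kappa\ge c_0,\\[2pt]\dfrac{(c_0/\kappa)^\gamma}{1-\gamma}-1&\text{if }\kappa<c_0.\end{cases}$$

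By (3) and the lines following it, the hypotheses of each part of [6, Theorem 3.1] imply these. The series condition on $\alpha(j)$ and the block conditions in case (ρ) are again not needed.

## 4. A regression model with explicit smoothing bias

The constant printed in [6] is (2) with $\gamma$ in place of $\gamma^3$. The extra factor $\gamma^2$ arises because smoothing perturbs $\overline F(y)$ by a relative amount of order $h_n^2\log^2y$, and $\log q(\tau_n)\sim\gamma L_n$.

For a concrete check, take independent observations with $X$ uniform on $[-1,1]$, $x=0$, and

$$\overline F(y|x')=y^{x'}(y^{-4}+y^{-8})/2,\qquad y\ge1.$$

Then $\gamma=1/4$, $\varrho=-1$, $A(t)=-1/(2t)$ and $\mu=1$. Choose $K=\frac12\mathbb 1_{[-1,1]}$, $\varepsilon_n=n^{-1/2}$ and $h_n=n^{-1/10}L_n^{-4/5}$. Then $v_n=n^{1/5}L_n^{-2/5}$, and the hypotheses of [6, Theorem 2.1] hold with $\Delta=1$.

The smoothed survival function is exactly

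$$\int K(u)\overline F(y|-h_nu)\,du=\overline F(y)\,\frac{\sinh(h_n\log y)}{h_n\log y}.$$

For $y\sim q(\tau_n)$, the last factor is $1+(1+o(1))/(96v_n)$. Smoothing therefore moves the quantile by a relative amount equivalent to $\gamma/(96v_n)=1/(384v_n)$. This agrees with (2), which gives $\Upsilon=1/384$. The printed constant would give $1/24$.

## Appendix A: Auxiliary results and proofs

**A.1. Notation and standard tools.** We write $h,\varepsilon,v,L$ without the index $n$, and put $b=\Upsilon/\gamma$. Bounds hold for all large $n$. Constants $C$ may change from line to line but do not depend on $n$, on the lag $j$ or on the variable $w$. We use three standard facts.

**(T1)** [7, Appendix B.1] If $f$ is regularly varying with index $\theta$, then $f(sw)/f(s)\to w^\theta$ locally uniformly in $w>0$, and $\log f(s)/\log s\to\theta$. For each $\eta>0$, Potter's bound $f(sw)\le2f(s)w^{\theta+\eta}$ holds for large $s$ and all $w\ge1$. If $\theta<-1$, Karamata's theorem gives $\int_s^\infty f\sim sf(s)/(-\theta-1)$. By (1), $\overline F$ is regularly varying with index $-1/\gamma$.

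**(T2)** The convergence in (1) is locally uniform in $w>0$. This is the uniform convergence theorem for extended regular variation [7, Theorem B.2.18], applied to $\pm s^{1/\gamma}\overline F(s)$.

**(T3)** Let $U$ and $U'$ be complex random variables, measurable with respect to $\mathcal F_1^t$ and $\mathcal F_{t+j}^\infty$ respectively. Write $\operatorname{Cov}(U,U')=\mathbb E(UU')-\mathbb EU\,\mathbb EU'$. For $1<k\le\infty$,

$$|\operatorname{Cov}(U,U')|\le24\,\alpha(j)^{1-1/k}\|U\|_\infty\|U'\|_k,\qquad|\operatorname{Cov}(U,U')|\le4\rho(j)\|U\|_2\|U'\|_2.$$

These follow, on taking real and imaginary parts, from [9, Theorem A.5 and Corollary A.1] and from the definition of $\rho(j)$. If $U,U'\ge0$, integrating the definition of $\psi(j)$ over level sets gives $\mathbb E(UU')\le(1+\psi(j))\,\mathbb EU\,\mathbb EU'$. Also $\rho(j)\le\psi(j)$, see [3, Section 1].

Define the weights $W_t=K_t/(g(\boldsymbol x)v)$. By $\mathcal K$, $\mathcal L_g$ and a change of variables,

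$$n\varepsilon\,\mathbb EW_1\sim v,\qquad n\varepsilon\,\mathbb EW_1^2\to\sigma^2,\qquad n\varepsilon\,\mathbb EW_1^k=O(v^{2-k})\quad(k\ge1).\tag{4}$$

Let $\pi_n$ be the probability measure proportional to $K(\boldsymbol u)g(\boldsymbol x-h\boldsymbol u)\,d\boldsymbol u$. By $\mathcal L_g$,

$$\pi_n(d\boldsymbol u)=(1+O(h))K(\boldsymbol u)\,d\boldsymbol u,\qquad\text{so that}\quad\int\boldsymbol u\,\pi_n(d\boldsymbol u)=O(h)\ \text{ if $K$ is symmetric.}\tag{5}$$

The smoothed survival function is

$$\overline F_n(y)=\frac{\mathbb E(W_1\mathbb 1_{\{Y_1>y\}})}{\mathbb EW_1}=\int\overline F(y|\boldsymbol x-h\boldsymbol u)\,\pi_n(d\boldsymbol u).$$

For $c>0$, we call $(y_n)$ a *$c$-threshold* if $\overline F(y_n)\sim c\varepsilon$. By (T1), $y_n\to\infty$, $\log y_n\sim\gamma L$, and every sequence equivalent to $(y_n)$ is also a $c$-threshold. If $(y_n')$ is a $c'$-threshold, then (T1) and the monotonicity of $\overline F$ give $y'_n/y_n\to(c/c')^\gamma$.

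**A.2. Auxiliary results.** The first lemma replaces the blocking argument.

**Lemma A.1.** *For each $n$, let $Z_t=f_n(\boldsymbol X_t,Y_t)$ be real random variables such that*

$$n\mathbb EZ_1\to\nu_1\in\mathbb R,\qquad n\mathbb EZ_1^2\to\nu_2<\infty,\qquad n\mathbb E\min(Z_1^2,|Z_1|^3)\to0.$$

*Put $d_n(j)=n\mathbb E|Z_1Z_{1+j}|+n(\mathbb E|Z_1|)^2$. Suppose that one of the following holds:*

*(a) For some integers $l_n\ge1$ and some $k\in(1,\infty]$, $\ \sum_{1\le j<l_n}d_n(j)\to0$ and $n\alpha(l_n)^{1-1/k}\|Z_1\|_k\to0$.*

*(b) $\sum_j\rho(j)<\infty$, and $d_n(j)\to0$ for each $j\ge1$.*

*Then $\sum_{t=1}^nZ_t\xrightarrow{d}\mathcal N(\nu_1,\nu_2)$.*

*Proof.* Let $P_t=e^{i(Z_1+\dots+Z_t)}$, with $P_t=1$ for $t\le0$. The hypotheses are stable under multiplication of $Z_t$ by a constant, so it suffices to prove that $\mathbb EP_n\to e^{i\nu_1-\nu_2/2}$.

Let $\varphi=\mathbb Ee^{iZ_1}$. The bound $|e^{iz}-1-iz+z^2/2|\le\min(z^2,|z|^3)$ gives $n(\varphi-1)\to i\nu_1-\nu_2/2$. Thus $\varphi^n$ has the required limit, and it remains to compare it with $\mathbb EP_n$.

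Put $U_t=e^{iZ_t}-1$, so that $|U_t|\le|Z_t|$. For any integer $l\ge1$,

$$\mathbb EP_t-\varphi\,\mathbb EP_{t-1}=\operatorname{Cov}(P_{t-1},U_t),\qquad P_{t-1}=P_{t-l}+\sum_{1\le j<\min(l,t)}P_{t-j-1}U_{t-j}.$$

Since $|\varphi|\le1$, iterating the first identity and inserting the second gives

$$|\mathbb EP_n-\varphi^n|\le\sum_{t=1}^n|\operatorname{Cov}(P_{t-l},U_t)|+\sum_{t=1}^n\ \sum_{1\le j<\min(l,t)}|\operatorname{Cov}(P_{t-j-1}U_{t-j},U_t)|.$$

As $|P_{t-j-1}|=1$, each term of the double sum is at most $d_n(j)/n$. By (T3), it is also at most $4\rho(j)\mathbb EZ_1^2$.

Under (a), take $l=l_n$. The double sum is at most $\sum_{j<l_n}d_n(j)$, and by (T3) the first sum is at most $24n\alpha(l_n)^{1-1/k}\|Z_1\|_k$. Both bounds tend to $0$.

Under (b), take $l=n$, so that the first sum vanishes. The double sum is at most $\sum_{j\ge1}\min(d_n(j),C\rho(j))$, which tends to $0$ by dominated convergence. ∎

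The second lemma is deterministic.

**Lemma A.2.** *Under the assumptions of Theorem 2.1, let $(y_n)$ be a $c$-threshold and fix $\zeta<1/\gamma$.*

*(i) Uniformly in $\|\boldsymbol x'-\boldsymbol x\|\le h$, we have $\overline F(wy_n|\boldsymbol x')\le C\varepsilon w^{-\zeta}$ for all $w\ge1$, and*

$$\varepsilon^{-1}\,\mathbb E\big[(Y/y_n)^k\mathbb 1_{\{Y>y_n\}}\,\big|\,\boldsymbol X=\boldsymbol x'\big]\to\frac c{1-k\gamma}\qquad\text{for each }k\in[0,1/\gamma).$$

*(ii) The function $w\mapsto(v/\varepsilon)[\overline F_n(wy_n)-\overline F(wy_n)]$ converges pointwise on $[1,\infty)$ to $bcw^{-1/\gamma}$, and its absolute value is at most $Cw^{-\zeta}$.*

*(iii) If $z_n\to z\in\mathbb R$, then $\overline F(y_n(1+z_n/v))/\overline F(y_n)=1-z/(\gamma v)+o(1/v)$.*

*Proof.* Both $\mathcal S_1$ and $\mathcal S_2$ imply $hL\to0$. For $w\ge1$ and $\|\boldsymbol u\|\le1$, put

$$y=wy_n,\qquad\ell=1+\log w,\qquad D=\log[\overline F(y|\boldsymbol x-h\boldsymbol u)/\overline F(y)].$$

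Then $\log y\le CL\ell$. Fix an arbitrarily small $\eta>0$. By $\mathcal L_\omega$ and Potter's bound,

$$|D|\le ChL\ell,\qquad e^{|D|}\le2w^\eta,\qquad\overline F(y)\le C\varepsilon w^{-1/\gamma+\eta}.\tag{6}$$

For fixed $w$, we also have $D\to0$ uniformly in $\boldsymbol u$, and $\overline F(y)/\varepsilon\to cw^{-1/\gamma}$.

(i) The bound follows from (6). The conditional expectation equals

$$\overline F(y_n|\boldsymbol x')+\int_1^\infty kw^{k-1}\overline F(wy_n|\boldsymbol x')\,dw.$$

Dominated convergence, with $\zeta$ chosen larger than $k$, gives the limit.

(ii) The function equals $(\overline F(y)/\varepsilon)R_n(w)$, where $R_n(w)=v\int(e^D-1)\,d\pi_n$. It therefore suffices to show that $R_n(w)\to b$ and $|R_n(w)|\le C\ell^2w^\eta$.

Under $\mathcal S_1$, we have $b=0$, and both claims follow from $v|e^D-1|\le C(vhL)\ell w^\eta$.

Under $\mathcal S_2$, we have $D=-h\log y\,(\boldsymbol u^\top\boldsymbol\mu_y+O(h))$. By (5), the linear part of $R_n(w)$ satisfies

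$$v\Big|\int D\,d\pi_n\Big|\le Cvh^2L\ell\le C\ell/L.$$

By (6), the remainder satisfies $v|e^D-1-D|\le vD^2e^{|D|}\le C\ell^2w^\eta$. For fixed $w$ we have $\log y\sim\gamma L$, so that, uniformly in $\boldsymbol u$,

$$v(e^D-1-D)=(1+o(1))\,vD^2/2\to\gamma^2\Delta(\boldsymbol u^\top\boldsymbol\mu)^2/2.$$

Integrating against $\pi_n$ gives $R_n(w)\to b$.

(iii) By (T1), $A(1/\overline F(y_n))=O(|A(1/\varepsilon)|)=O(1/v)$. The limit in (1) is continuous and vanishes at $w=1$. By (T2), the ratio is therefore $(1+z_n/v)^{-1/\gamma}+o(1/v)$. ∎

The third lemma checks the remaining hypotheses of Lemma A.1 from a bound on $|Z_t|$. Theorem 2.1 only needs the case $a=0$, in which $H_t$ is an indicator and $V_t=1$.

**Lemma A.3.** *Let $a=0$ under the assumptions of Theorem 2.1, or $a=1$ under those of Theorem 3.1. For a $c$-threshold $(y_n)$, put*

$$H_t=(Y_t/y_n)^a\mathbb 1_{\{Y_t>y_n\}},\qquad V_t=1+a(Y_t)_-.$$

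*Suppose that $Z_t=f_n(\boldsymbol X_t,Y_t)$ satisfies $|Z_t|\le CW_t(H_t+\varepsilon V_t)$, and that $n\mathbb EZ_1$ and $n\mathbb EZ_1^2$ have finite limits $\nu_1$ and $\nu_2$. Then $\sum_{t=1}^nZ_t\xrightarrow{d}\mathcal N(\nu_1,\nu_2)$.*

*Proof.* *One summand.* By (4) and Lemma A.2(i),

$$n\mathbb E(W_1H_1)^k=O(v^{2-k}),\qquad n\mathbb E(\varepsilon W_1V_1)^k=O(\varepsilon^{k-1}v^{2-k}).\tag{7}$$

The first bound holds for $k\ge1$ with $ak\gamma<1$. The second holds for $k=1,2$, using $\mathcal L_m$ if $a=1$. Under $\mathcal H_\delta$, both hold for $k=2+\delta$.

Taking $k=1$ gives $n(\mathbb E|Z_1|)^2=O(v^2/n)=o(h^p)$. Now take $k\in(2,3]$ with $ak\gamma<1$. Distinguishing which of $H_1$ and $\varepsilon V_1$ is larger, we get

$$n\mathbb E\min(Z_1^2,|Z_1|^3)\le Cn\mathbb E(W_1H_1)^k+Cn\mathbb E(\varepsilon W_1V_1)^2\to0.$$

*Two summands.* In cases (α) and (ρ), put

$$\omega_n(j)=n\varepsilon\,\mathbb E(W_1W_{1+j})\le Ch^{-p}\,\mathbb P(\boldsymbol X_1,\boldsymbol X_{1+j}\in B(\boldsymbol x,2h)).$$

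By $\mathcal B_p$, this tends to $0$ for each $j$ and is at most $Ch^p$ for $j\ge t_0$.

Write $H_t=\int\mathbb 1_{\{Y_t>wy_n\}}\Lambda(dw)$, where $\Lambda$ is the unit mass at $1$ plus $a$ times Lebesgue measure on $(1,\infty)$. Condition on $(\boldsymbol X_1,\boldsymbol X_{1+j})$, and apply $\mathcal B_\Omega$ and Lemma A.2(i) with $2a<\zeta<1/\gamma$. This gives

$$n\mathbb E(W_1H_1W_{1+j}H_{1+j})\le C\omega_n(j)\Big(\int w^{-\zeta/2}\Lambda(dw)\Big)^2\le C\omega_n(j).\tag{8}$$

In case (ψ), (T3) and (7) bound the left side of (8) by $(1+\psi(j))\,n(\mathbb EW_1H_1)^2=o(1)$.

*Cases (ρ) and (ψ).* By the Cauchy–Schwarz inequality and (7) with $k=2$, for each $j$,

$$d_n(j)\le Cn\mathbb E(W_1H_1W_{1+j}H_{1+j})+o(1)\to0.$$

Since $\rho(j)\le\psi(j)$, hypothesis (b) of Lemma A.1 holds in both cases.

*Case (α).* Both $H_t$ and $V_t$ are at most $1+a|Y_t|$, so

$$|Z_1Z_{1+j}|\le CW_1W_{1+j}\big[H_1H_{1+j}+\varepsilon(1+aY_1^2+aY_{1+j}^2)\big].$$

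By (8), and by $\mathcal B_m$ if $a=1$, we get $d_n(j)\le C\omega_n(j)+Ch^p$. Hence $\sum_{j<l_n}d_n(j)=o(1)+O(l_nh^p)\to0$.

If $a=0$, take $k=\infty$. Then $n\alpha(l_n)\|Z_1\|_\infty\le Cn\alpha(l_n)/v\to0$. If $a=1$, take $k=2+\delta$. Then, by (7),

$$\big(n\alpha(l_n)^{1-1/k}\|Z_1\|_k\big)^k=(n\alpha(l_n))^{1+\delta}\,n\mathbb E|Z_1|^{2+\delta}\le C(n\alpha(l_n))^{1+\delta}v^{-\delta}\to0.$$

So hypothesis (a) of Lemma A.1 holds. ∎

**A.3. Proofs of the main results.**

*Proof of Theorem 2.1.* Fix $z_1,\dots,z_J\in\mathbb R$. Put $q_j=q(\tau_{n,j})$, $y_j=q_j(1+z_j/v)$, and

$$Z_{t,j}=c_j^{-1}W_t\big[\mathbb 1_{\{Y_t>y_j\}}-(1-\tau_{n,j})\big],\qquad S_j=\sum_{t=1}^nZ_{t,j}.$$

Unless all the $K_t$ vanish, the definition of $\widehat q_n$ gives

$$v\big(\widehat q_n(\tau_{n,j})/q_j-1\big)\le z_j\iff S_j\le0.\tag{9}$$

*Means.* We have $q_j\to\infty$ and $\overline F(q_j)\le1-\tau_{n,j}\le\overline F(q_j(1-v^{-2}))$. By (T1), $q_j$ and $y_j$ are therefore $c_j$-thresholds. Lemma A.2(iii) with $z_n=-1/v$ then gives $\overline F(q_j)=(1-\tau_{n,j})(1+o(1/v))$. By (4) and Lemma A.2(ii) and (iii),

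$$n\mathbb EZ_{1,j}=(1+o(1))\frac v{c_j\varepsilon}\Big\{[\overline F_n(y_j)-\overline F(y_j)]+[\overline F(y_j)-(1-\tau_{n,j})]\Big\}\to b-\frac{z_j}\gamma.$$

*Second moments.* By (4) and Lemma A.2(i) with $k=0$,

$$n\mathbb E(Z_{1,j}Z_{1,j'})=\frac{n\mathbb E\big(W_1^2\mathbb 1_{\{Y_1>\max(y_j,y_{j'})\}}\big)}{c_jc_{j'}}+O(\varepsilon)\to\sigma^2\frac{\min(c_j,c_{j'})}{c_jc_{j'}}=\sigma^2M_{jj'}.$$

*Conclusion.* Lemma A.3, with $a=0$ and the threshold $\min_jy_j$, applies to every linear combination of $Z_{t,1},\dots,Z_{t,J}$. By the Cramér–Wold device,

$$(S_j)_j\xrightarrow{d}(b-z_j/\gamma+G_j)_j,\qquad(G_j)_j\sim\mathcal N(\mathbf 0,\sigma^2\boldsymbol M).$$

Each $G_j$ has positive variance, so the limit law gives no mass to the coordinate hyperplanes. In particular, the probability that all the $K_t$ vanish is at most $\mathbb P(S_1=0)$, which tends to $0$. By (9) and the portmanteau theorem,

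$$\mathbb P\Big(v\big(\widehat q_n(\tau_{n,j})/q_j-1\big)\le z_j\text{ for all }j\Big)\to\mathbb P\big(\gamma(b+G_j)\le z_j\text{ for all }j\big).$$

Since $\gamma b=\Upsilon$, the theorem follows. ∎

*Proof of Theorem 3.1.* Keep $y_1$, $Z_{t,1}$ and $S_1$ from the previous proof, with $\tau_{n,1}=\beta_n$ and $c_1=\kappa$. Fix $z_0\in\mathbb R$, and put $e_n=e(\tau_n)$, $y_0=e_n(1+z_0/v)$ and

$$Z_{t,0}=W_t\,s_{\tau_n}(Y_t-y_0)/y_0,\qquad S_0=\sum_{t=1}^nZ_{t,0}.$$

Since $s_{\tau_n}(u)=(1-2\varepsilon)u_++\varepsilon u$, the expectile $e_n$ is the zero of the decreasing function

$$\Psi(y)=(1-2\varepsilon)\int_y^\infty\overline F+\varepsilon(m(\boldsymbol x)-y).$$

For fixed $y$, $\Psi(y)$ has a positive limit as $n\to\infty$, so $e_n\to\infty$. Karamata's theorem turns $\Psi(e_n)=0$ into $\overline F(e_n)\sim c_0\varepsilon$. Thus $e_n$ and $y_0$ are $c_0$-thresholds. Unless all the $K_t$ vanish,

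$$v\big(\widehat e_n(\tau_n)/e_n-1\big)\le z_0\iff S_0\le0.\tag{10}$$

*Mean.* Let $m_n=\int m(\boldsymbol x-h\boldsymbol u)\,\pi_n(d\boldsymbol u)$. Then $m_n-m(\boldsymbol x)=O(h)$ by $\mathcal L_m$. Under $\mathcal S_2$, this improves to $O(h^2)$ by $\mathcal D_m$ and (5). In both regimes, $v(m_n-m(\boldsymbol x))\to0$. By (4),

$$n\mathbb EZ_{1,0}=(1+o(1))\left\{\frac{v\Psi(y_0)}{\varepsilon y_0}+(1-2\varepsilon)\int_1^\infty\frac v\varepsilon\big[\overline F_n(wy_0)-\overline F(wy_0)\big]dw+\frac{v(m_n-m(\boldsymbol x))}{y_0}\right\}.$$

The last term tends to $0$. By Lemma A.2(ii) with $\zeta>1$, the integral tends to $bc_0\int_1^\infty w^{-1/\gamma}dw=b$. Since $\Psi(e_n)=0$, the first term equals

$$-\frac v{y_0}\int_{e_n}^{y_0}\Big((1-2\varepsilon)\frac{\overline F(y)}\varepsilon+1\Big)dy\to-z_0(c_0+1)=-\frac{z_0}\gamma.$$

Hence $n\mathbb EZ_{1,0}\to b-z_0/\gamma$.

*Second moments.* With $V_t=1+(Y_t)_-$, we have

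$$\big|Z_{t,0}-\tau_nW_t(Y_t/y_0-1)_+\big|\le\varepsilon W_tV_t,\qquad\big|Z_{t,1}-\kappa^{-1}W_t\mathbb 1_{\{Y_t>y_1\}}\big|\le C\varepsilon W_tV_t.\tag{11}$$

By (7) and the Cauchy–Schwarz inequality, these errors do not affect the limits of the second moments. So (4) and Lemma A.2(i), with $k=0,1,2$, give

$$n\mathbb EZ_{1,0}^2\to\sigma^2c_0\Big(\frac1{1-2\gamma}-\frac2{1-\gamma}+1\Big)=\sigma^2\Sigma_{11}.$$

Next, $y_*=\max(y_0,y_1)$ is a $c_*$-threshold with $c_*=\min(c_0,\kappa)$, and $y_*/y_0\to(c_0/c_*)^\gamma$. Since $(Y/y_0-1)_+\mathbb 1_{\{Y>y_1\}}=(Y/y_0-1)\mathbb 1_{\{Y>y_*\}}$, the same lemma gives

$$n\mathbb E(Z_{1,0}Z_{1,1})\to\sigma^2\frac{c_*}\kappa\Big(\frac{(c_0/c_*)^\gamma}{1-\gamma}-1\Big)=\sigma^2\Sigma_{12}.$$

The limits $n\mathbb EZ_{1,1}\to b-z_1/\gamma$ and $n\mathbb EZ_{1,1}^2\to\sigma^2\Sigma_{22}$ were obtained in the previous proof.

*Conclusion.* By (11), Lemma A.3 applies to every linear combination of $Z_{t,0}$ and $Z_{t,1}$, with $a=1$ and the threshold $\min(y_0,y_1)$. Therefore

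$$(S_0,S_1)\xrightarrow{d}\mathcal N\big((b-z_0/\gamma,\ b-z_1/\gamma),\ \sigma^2\boldsymbol\Sigma\big).$$

Both marginal variances are positive, and the theorem follows from (9) and (10) as in the previous proof. ∎
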